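# Optimal Approximate Graph Reductions for Cardinality-Based Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of concave cardinality functions are commonly minimized by replacing each component with a small graph and computing a minimum cut. Veldt, Benson, and Kleinberg found the sparsest $(1+\varepsilon)$-approximate reductions within one family of gadgets, and asked what other graphs could achieve. We answer this question with matching upper and lower bounds that allow arbitrary auxiliary nodes, edge directions, and weights. For all $k\ge2$ and $0<\varepsilon\le1$, the worst-case number of edges for a concave cardinality function on $k$ elements is
$$\Theta\big(k\cdot\min\{\varepsilon^{-1/2}\ln(1+k\sqrt\varepsilon),\ \varepsilon^{-1}\}\big),$$
and every power $x^\alpha$ with $0<\alpha<1$ attains it. In particular, $O(k)$ edges suffice at fixed accuracy, where the standard gadgets need $\Omega(k\log k)$. Our technique also shows that approximating the cuts of any simple $d$-regular graph on $n$ nodes takes $\Omega(n\min\{d,\varepsilon^{-1/2}\})$ edges, which is tight for the complete graph. With undirected edges, the optimum is $\Theta(n\min\{d,\varepsilon^{-2}\})$ for every such graph, so auxiliary nodes then give no asymptotic savings.

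## 1 Introduction

A set function $f\colon2^V\to\mathbb R$ is submodular if the gain from adding an element never increases as the set grows. Many objectives in image segmentation and hypergraph clustering are submodular functions of the form
$$f(S)=\sum_{e\in E}g_e(|S\cap e|),\tag{1}$$
where each $g_e$ is concave and nonnegative [3, 4, 5]. Each component is the minimum cut function of a small graph with auxiliary nodes, so (1) can be minimized with one maximum flow computation. The cost of that computation depends on how many edges the reduction uses.

Veldt, Benson, and Kleinberg [1] showed that a component on $k$ elements can be modeled within a factor $1+\varepsilon$ by $O(\varepsilon^{-1}k\log k)$ edges. For the complete graph on $n$ nodes they obtained $O(n\varepsilon^{-1/2}\log\log\varepsilon^{-1})$ edges, well below the $n/\varepsilon^2$ of ordinary sparsifiers. Their reductions are optimal among combinations of one standard gadget. They left open whether other graphs do better and whether any lower bound holds for them.

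We resolve both questions up to constant factors, for the worst case and for the clique and power penalties used in [1]. A new reduction built from expanders removes the factor $\log k$, which the standard gadgets cannot avoid (Theorem 3). A structural lemma about arbitrary gadgets shows that the resulting bound is optimal for all $k$ and $\varepsilon$ (Theorem 6). The same lemma determines the size of the best reduction for the complete graph, and shows that among regular graphs, cliques are the easiest to sparsify (Theorem 7). Finally, we show how to remove the auxiliary nodes from an undirected sparsifier. It follows that, for regular graphs, any asymptotic improvement over ordinary sparsifiers requires both auxiliary nodes and directed edges (Theorems 8 and 9).

## 2 Background on Graph Reductions

A *gadget* is a directed graph $G$ with nonnegative edge weights on a node set $V\cup\mathcal A\cup\{s,t\}$. Nodes in $V$ are *terminals* and nodes in $\mathcal A$ are *auxiliary*. For $X\subseteq V\cup\mathcal A$, let $c(X)$ be the weight of the edges leaving $X\cup\{s\}$, and put
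$$F(S)=\min\{c(X):X\cap V=S\}.$$
Both $c$ and $F$ are submodular. An infinite weight stands for a sufficiently large finite one.

**Definition 1.** A gadget *$\varepsilon$-models* $f$ if $f(S)\le F(S)\le(1+\varepsilon)f(S)$ for all $S\subseteq V$. For a function $g$ of one variable, this refers to $f(S)=g(|S|)$.

Unless stated otherwise, $|V|=k\ge2$ and $0<\varepsilon\le1$. We write
$$B(k,\varepsilon)=\min\{\varepsilon^{-1/2}\ln(1+k\sqrt\varepsilon),\ \varepsilon^{-1}\},$$
which lies between $1$ and $k$.

**The standard reduction strategy.** A CB-gadget has one auxiliary node, joined in both directions to all $k$ terminals [3]. By Lemma 1 of [1], combinations of $J$ CB-gadgets, together with $O(k)$ edges at $s$ and $t$, model exactly the nonnegative concave functions with $J+1$ linear pieces. For fixed $\varepsilon$, the square root needs $\Omega(\log k)$ pieces [1, 14], and hence $\Omega(k\log k)$ edges in this strategy.

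**Existing lower bound techniques.** Every weighted undirected graph has an undirected sparsifier with $O(n/\varepsilon^2)$ edges and no auxiliary nodes [6]. Such sparsifiers cannot do better on the complete graph; see [7] and the discussion in [10]. Sketching lower bounds [8, 9] apply to all representations, but they count the bits needed to describe a large family of graphs. They say nothing about one function with a short description. Lower bounds for vertex sparsifiers [11, 12] allow auxiliary nodes, but concern specially designed networks. Kenneth and Krauthgamer [13] bound the support sizes needed to approximate a cardinality function by a sum of smaller components, without auxiliary nodes. We know of no earlier bound that grows with $1/\varepsilon$ for arbitrary gadgets modeling a cardinality function.

## 3 Sparse Reductions via Expanders

This section builds reductions with $O(kB(k,\varepsilon))$ edges. Proofs for this section and the next appear in the appendix.

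### 3.1 Piecewise linear approximation

We start with a discrete form of the classical fact that a convex arc is approximated by $q$ chords with error $O(q^{-2})$; see Rote [15].

**Lemma 1.** *Let $h$ be concave and nondecreasing on $\{0,\dots,k\}$, with $h(0)=0$. There are a set $\mathcal B\subseteq\{1,\dots,k\}$ and weights $a_b\ge0$ such that*
$$(1-\varepsilon/4)\,h(x)\le\sum_{b\in\mathcal B}a_b\min\{x,b\}\le h(x)\qquad(x=0,\dots,k).$$
*Each interval $(2^j,2^{j+1}]$ contains $O(\varepsilon^{-1/2})$ points of $\mathcal B$, and $|\mathcal B|=O(\varepsilon^{-1/2}\ln(1+k\sqrt\varepsilon))$.*

### 3.2 Reductions of linear size

The standard strategy spends about $k$ edges on every term $\min\{|S|,b\}$. When $b$ is small, such a term only has to count small sets, and a small set can be counted after it is mapped into a smaller universe. We use lossless expanders [16] for this, arranged in geometrically shrinking layers as in Spielman's codes [17].

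Put $V_0=V$, $P_0=1$, and $\beta_0=k$. For $i\ge1$ let
$$D_i=2^i\lceil12/\varepsilon\rceil,\qquad P_i=D_1\cdots D_i,\qquad\beta_i=\frac{k}{10\cdot4^iD_i^4P_{i-1}}.$$
For each $i\ge1$ with $\beta_i\ge1$, create a layer $V_i$ of $\lceil k/4^i\rceil$ auxiliary nodes. From each node of $V_{i-1}$, draw $D_i$ edges of infinite weight to independent uniformly random nodes of $V_i$. Let $\Gamma_i(S)$ be the set of nodes of $V_i$ reachable from $S$, so that $|\Gamma_i(S)|\le P_i|S|$.

**Lemma 2.** *With probability at least $0.99$, we have $|\Gamma_i(S)|\ge(1-\varepsilon/4)P_i|S|$ for every layer $i$ and every $S\subseteq V$ with $|S|\le\beta_i$.*

> **Algorithm 1: HalfGadget$(h,\varepsilon,o)$**, where $o$ is an output node.
>
> 1. Compute $\mathcal B$ and the weights $a_b$ from Lemma 1, and build the layers $V_i$.
> 2. For each $b\in\mathcal B$, create a node $v_b$ and let $i(b)$ be the largest $i$ with $\beta_i\ge b$.
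> 3. Add an edge of weight $a_b/P_{i(b)}$ from every node of $V_{i(b)}$ to $v_b$.
> 4. Add an edge of weight $a_bb$ from $v_b$ to $o$.

A general concave function is the minimum of an increasing and a decreasing one. We model it by joining two half gadgets at $o$, one of them reversed.

**Theorem 3.** *Every nonnegative concave $g$ on $\{0,\dots,k\}$ is $\varepsilon$-modeled by a gadget with $O(kB(k,\varepsilon))$ edges. In particular, $O(k/\varepsilon)$ edges always suffice.*

## 4 Bounds on the Size of Arbitrary Reductions

### 4.1 Marginal values in a sparse gadget

For a terminal $u\notin S$, write $S+u$ for $S\cup\{u\}$, and define
$$F(u\mid S)=F(S+u)-F(S),\qquad F_j(u\mid S)=\min_{Q\subseteq V\setminus\{u\},\ |Q|\le j}F(u\mid S\cup Q).$$
Thus $F_j(u\mid S)$ is the lowest marginal value that $j$ other terminals can impose on $u$. The following lemma is our main tool.

**Lemma 4.** *Consider any gadget with $m$ edges and any chain $S_0\subseteq\dots\subseteq S_L\subseteq V$. There are integers $\nu(u)\ge0$ for $u\in V\setminus S_L$, with $\sum_u\nu(u)\le2m$, that have the following property. Fix $u$ and write*
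$$\mu_i=F(u\mid S_i),\qquad\theta_i=\mu_i-F_1(u\mid S_i).$$
*There are integers $0\le\nu_0\le\dots\le\nu_L\le\nu(u)$ and decompositions $\mu_i=\kappa_i+p_i$, with $p_i\ge0$, such that for all $i\le j$:*

- **(a)** *if $\nu_i=\nu_j$, then $\kappa_i=\kappa_j$;*
- **(b)** *$p_i\le\nu_i\theta_i$ and $p_j\le p_i+(\nu_j-\nu_i)\theta_j$;*
- **(c)** *$\kappa_i\ge F_{\nu_i}(u\mid S_i)$.*

The proof assigns each auxiliary node to the first terminal that can pull it across the minimum cut. This gives disjoint zones, and $\nu(u)$ counts the neighbors of the zone of $u$. The part $\kappa_i$ of the marginal value is paid on edges touching the zone, and it changes only when a neighbor switches sides. The rest is paid for moving nodes that other terminals can also move. It is therefore small unless terminals interact strongly.

**Corollary 5.** *Let $\Delta>0$. Suppose that a terminal $u$ has $q+1$ indices at which $\theta_i\le\Delta$, and that $\mu_i$ drops by at least $\Delta$ from each of these indices to the next. Then $\nu(u)\ge q/2$.*

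### 4.2 Power functions

**Theorem 6.** *Fix $\alpha\in(0,1)$, and suppose that $g(x)=x^\alpha$ for $0\le x\le k/2$. Every gadget that $\varepsilon$-models $g$ has $\Omega(kB(k,\varepsilon))$ edges. The constant depends only on $\alpha$.*

Theorem 3 is therefore tight for all $k$ and $\varepsilon$. The hypothesis covers the penalties $\min\{x,k-x\}^{1/2}$ and $\min\{x,k-x\}^{0.9}$ from the experiments of [1].

### 4.3 The complete graph and other regular graphs

A gadget that $\varepsilon$-models the cut function of an undirected graph $H$ is an *augmented sparsifier* of $H$. The original definition [2] does not use $s$ and $t$. Our lower bound allows them, and our upper bound does not need them.

**Theorem 7.** *Let $H$ be any simple $d$-regular graph on $n$ nodes, with $d\ge1$. Every gadget that $\varepsilon$-models $\mathbf{cut}_H$ has $\Omega(n\min\{d,\varepsilon^{-1/2}\})$ edges. This is attained up to a constant when $H$ is a disjoint union of cliques. In particular, the optimum for the complete graph is $\Theta(n\min\{n,\varepsilon^{-1/2}\})$.*

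Regularity is not needed when $\varepsilon=0$. We show in Appendix A.4 that every simple graph $H$ then requires at least $|E(H)|/8$ edges.

### 4.4 Undirected reductions

An *undirected gadget* is a weighted undirected graph on $V\cup\mathcal A$, without $s$ and $t$. For these we can remove the auxiliary nodes at the cost of a small additive error.

**Theorem 8.** *Let $H$ be a weighted undirected graph of total weight $W$. If an undirected gadget with $m$ edges $\varepsilon$-models $\mathbf{cut}_H$, then there is a weighted undirected graph $H'$ on $V$, with at most $9m$ edges, such that for all $S\subseteq V$,*
$$\mathbf{cut}_H(S)-O(\varepsilon W)\le\mathbf{cut}_{H'}(S)\le(1+\varepsilon)\,\mathbf{cut}_H(S).$$

**Theorem 9.** *For every simple $d$-regular graph $H$ on $n$ nodes, with $d\ge1$, the sparsest undirected gadget that $\varepsilon$-models $\mathbf{cut}_H$ has $\Theta(n\min\{d,\varepsilon^{-2}\})$ edges.*

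The same bound holds for directed gadgets without auxiliary nodes. In that case $F(\emptyset)=F(V)=0$, so the average of $F(S)$ and $F(V\setminus S)$ is the cut function of an undirected graph with no more edges.

## 5 Comparison with Previous Reductions

**Table 1.** Number of edges needed to $\varepsilon$-model a function. All bounds in the last column allow arbitrary auxiliary nodes and weights.

| Function | Previous upper bound | This paper |
|---|---|---|
| Worst-case concave $g$ | $O(k\min\{k,\varepsilon^{-1}\log k\})$ [1] | $\Theta(kB(k,\varepsilon))$ |
| $\sqrt x$, fixed $\varepsilon$ | $O(k\log k)$ [1] | $\Theta(k)$ |
| Complete graph | $O(n\varepsilon^{-1/2}\log\log\varepsilon^{-1})$ [1] | $\Theta(n\min\{n,\varepsilon^{-1/2}\})$ |
| Any $d$-regular graph | $O(n\min\{d,\varepsilon^{-2}\})$ [6] | $\Omega(n\min\{d,\varepsilon^{-1/2}\})$ |
| Any $d$-regular graph, undirected gadget | $O(n\min\{d,\varepsilon^{-2}\})$ [6] | $\Theta(n\min\{d,\varepsilon^{-2}\})$ |

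These bounds show when the greedy algorithm of [1] is optimal, up to constants, among all graph reductions. For the clique penalty it always is. For power functions it is optimal when $\varepsilon=O(1/\log^2k)$, and for larger $\varepsilon$ it loses a factor $\Theta(\sqrt\varepsilon\log k)$.

Applying Theorem 3 to each component of (1) gives a graph with $O(\varepsilon^{-1}\sum_e|e|)$ edges. Its minimum cut is a $(1+\varepsilon)$-approximate minimizer of $f$.

## 6 Conclusion and Discussion

We have determined the size of optimal approximate graph reductions for worst-case concave functions, for power functions, and for cliques. One remaining problem is to find the optimum, up to constants, for each individual concave function. Another is to make the error in Theorem 8 multiplicative for all weighted graphs.

Our lower bounds concern a single graph that models the function on every set. They do not restrict algorithms that solve several flow problems adaptively. The expander construction uses $O(k)$ auxiliary nodes and has large constants, and we have not tested it experimentally.

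## Appendix A. Proofs of the Main Results

### A.1 The expander reduction

**Proof of Lemma 1.** Assume $h\not\equiv0$, interpolate $h$ linearly between integers, and let $q=\lceil\sqrt{2/\varepsilon}\rceil$. Fix $y=2^j<k$. For $y\le i<\min\{2y,k\}$, the slope $h(i+1)-h(i)$ lies in $[0,h(y)/y]$. Label the interval $[i,i+1]$ with the pair
$$\left(\Big\lfloor\frac{q(i-y)}y\Big\rfloor,\ \Big\lfloor\frac{qy\,(h(i+1)-h(i))}{h(y)}\Big\rfloor\right).$$
Both coordinates are monotone in $i$, so intervals with equal labels form at most $\min\{y,2q\}$ consecutive blocks. Replace $h$ by its chord on each block.

This causes no error on a block of length one. A longer block has length at most $2y/q$, and its slopes vary by at most $h(y)/(qy)$. A concave function exceeds its chord by at most a quarter of the product of these two quantities. The error is therefore at most $h(y)/(2q^2)\le\varepsilon h(y)/4$, and $h\ge h(y)$ on the block.

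The resulting function is concave, nondecreasing, and zero at $0$. It is thus a nonnegative combination of the functions $\min\{x,b\}$, where $b$ is $1$ or the right endpoint of a block. Summing $\min\{y,2q\}$ over $y$ gives $O(k)$ if $k\le q$, and $O(q+q\log(k/q))$ otherwise. ∎

**Proof of Lemma 2.** Fix a layer $i\ge1$, and write $D=D_i$ and $N=|V_i|$, so that $|V_{i-1}|\le4N$. Let $T\subseteq V_{i-1}$ have size $r$, where $1\le r\le N/(10D^4)$. Reveal its $Dr$ edges one at a time. Each repeats an earlier endpoint with conditional probability at most $Dr/N$. So $T$ has fewer than $(D-3)r$ out-neighbors with probability at most
$$\binom{Dr}{3r}\Big(\frac{Dr}N\Big)^{3r}\le\Big(\frac{D^2r}N\Big)^{3r}.$$
There are at most $(4eN/r)^r$ sets of size $r$. Their total failure probability is at most $(4eD^6r^2/N^2)^r\le(9D^2)^{-r}$. The sum over all $r$ and $i$ is less than $0.01$.

Suppose that no set fails, and let $|S|\le\beta_i$. For $1\le j\le i$ we have $|\Gamma_{j-1}(S)|\le P_{j-1}\beta_j\le|V_j|/(10D_j^4)$. Therefore
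$$|\Gamma_i(S)|\ge|S|\prod_{j\le i}(D_j-3)\ge P_i|S|\Big(1-\sum_j\frac3{D_j}\Big)\ge(1-\varepsilon/4)P_i|S|.\qquad∎$$

**Proof of Theorem 3.** Fix layers that satisfy Lemma 2.

*Cuts in a half gadget.* Put $S$ on the source side, and put the other terminals and $o$ on the sink side. The infinite edges force each $\Gamma_i(S)$ onto the source side. Moving more layer nodes there cannot help, because no finite edge enters a layer node. Each $v_b$ then takes its cheaper side, so the minimum cut is
$$\widehat h(S)=\sum_{b\in\mathcal B}a_b\min\Big\{\frac{|\Gamma_{i(b)}(S)|}{P_{i(b)}},\ b\Big\}.$$
Apply Lemma 2 to a subset of $S$ of size $\min\{|S|,b\}$. It shows that each minimum in this sum lies between $(1-\varepsilon/4)\min\{|S|,b\}$ and $\min\{|S|,b\}$. With Lemma 1, we get
$$(1-\varepsilon/2)\,h(|S|)\le\widehat h(S)\le h(|S|).$$

*Size.* Every layer has $|V_i|\le2k/4^i$. The edges between layers number $\sum_i|V_{i-1}|D_i=O(k/\varepsilon)$. If $i(b)=i$, then $\beta_{i+1}<b\le k$, and $\log(k/\beta_{i+1})=O((i+1)^2\log(2/\varepsilon))$. By Lemma 1, the number of edges at the nodes $v_b$ is at most
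$$\sum_{i\ge0}O\Big(\frac k{4^i}\,\varepsilon^{-1/2}(i+1)^2\log\frac2\varepsilon\Big)=O(k/\varepsilon).$$
Alternatively, we may omit the layers and take $i(b)=0$ for all $b$, using $(k+1)|\mathcal B|$ edges. The smaller of the two constructions has $O(kB(k,\varepsilon))$ edges.

*General concave functions.* Let $x^*$ maximize $g$, and define
$$h_+(x)=g(\min\{x,x^*\})-g(0),\qquad h_-(x)=g(\max\{k-x,x^*\})-g(k).$$
Both satisfy the hypotheses of Lemma 1, and $g(x)=\min\{g(0)+h_+(x),\ g(k)+h_-(k-x)\}$.

Build half gadgets for $h_+$ and $h_-$ that share only $V$ and the auxiliary node $o$. Reverse all edges of the second. Add an edge $(s,o)$ of weight $g(0)$ and an edge $(o,t)$ of weight $g(k)$.

If $o$ is on the sink side, the second half costs nothing when all its auxiliary nodes join $o$. If $o$ is on the source side, the same holds for the first half. Hence
$$F(S)=\min\{g(0)+\widehat h_+(S),\ g(k)+\widehat h_-(V\setminus S)\},$$
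which lies between $(1-\varepsilon/2)g(|S|)$ and $g(|S|)$. Multiplying all weights by $1+\varepsilon$ completes the proof. ∎

### A.2 Decomposing marginal values

**Proof of Lemma 4.** By submodularity, the minimizers that define $F(S)$ are closed under intersection. Let $X(S)$ be the smallest one.

Suppose that $Y\cap V=S\subseteq S'$. Then $c(Y\cap X(S'))+c(Y\cup X(S'))\le c(Y)+F(S')$. The two terms on the left are at least $F(S)$ and $F(S')$, respectively. This gives
$$c(Y\cap X(S'))\le c(Y),\qquad c(Y\cup X(S'))-F(S')\le c(Y)-F(S).\tag{2}$$
Taking $Y=X(S)$ in the first inequality shows that $X(S)\subseteq X(S')$.

*Zones.* Consider an auxiliary node $w$ that lies in $X(S_i+v)$ for some $i$ and some terminal $v\notin S_L$. Choose such a pair with $i$ minimal, and call $v$ the *owner* of $w$.

For $u\in V\setminus S_L$, let $Z_u$ consist of $u$ and the nodes it owns. Let $N_u$ be the set of nodes of $(V\cup\mathcal A)\setminus Z_u$ joined to $Z_u$ by an edge in either direction. Set $\nu(u)=|N_u|$. The zones are disjoint, so each edge contributes to at most two of the sets $N_u$. Hence $\sum_u\nu(u)\le2m$.

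Fix $u$, and let $W_i=N_u\cap X(S_i+u)$ and $\nu_i=|W_i|$. The sets $W_i$ increase with $i$. A terminal in $W_i$ belongs to $S_i$. An auxiliary node $w\in W_i$ has an owner $v\ne u$, chosen at an index at most $i$, so $w\in X(S_i+v)$.

*The cost of moving a set.* For $Y\subseteq V\cup\mathcal A$ with $Y\cap V\subseteq S_i$, define
$$\pi_i(Y)=\min\{c(X):X\supseteq Y,\ X\cap V=S_i\}-F(S_i)\ge0.$$
This function has three properties.

1. We have $\pi_i(Y\cup Y')\le\pi_i(Y)+\pi_i(Y')$. Apply submodularity to the two minimizers, whose intersection costs at least $F(S_i)$.
2. We have $\pi_j(Y)\le\pi_i(Y)$ for $i\le j$, by the second inequality in (2).
3. If $Q\subseteq V\setminus\{u\}$ and $Y\subseteq X(S_i+u)\cap X(S_i\cup Q)$, then $\pi_i(Y)\le\mu_i-F(u\mid S_i\cup Q)$. Indeed, this intersection meets $V$ in $S_i$. By submodularity, it costs at most $F(S_i+u)+F(S_i\cup Q)-F((S_i\cup Q)+u)$.

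Set $p_i=\pi_i(W_i)$ and $\kappa_i=\mu_i-p_i$.

*Parts (b) and (c).* For $w\in W_i$, apply property 3 with $Q$ consisting of the owner of $w$, or with $Q=\emptyset$ if $w$ is a terminal. This gives $\pi_i(\{w\})\le\theta_i$. Properties 1 and 2 now give $p_i\le\nu_i\theta_i$ and
$$p_j\le\pi_j(W_i)+\sum_{w\in W_j\setminus W_i}\pi_j(\{w\})\le p_i+(\nu_j-\nu_i)\theta_j.$$
For (c), apply property 3 with $Y=W_i$ and with $Q$ the set of owners of its auxiliary nodes. This set has at most $\nu_i$ elements.

*Part (a).* Write $c=c_{\rm in}+c_{\rm out}$, where $c_{\rm in}$ counts the edges with an endpoint in $Z_u$. Then $c_{\rm in}(X)$ depends only on $X\cap(Z_u\cup N_u)$, and $c_{\rm out}(X)$ depends only on $X\setminus Z_u$. Once we fix $X\cap N_u=W$, the two terms can be minimized independently.

Let $\phi_1(W)$ and $\phi_0(W)$ be the minimum of $c_{\rm in}$ with $u\in X$ and with $u\notin X$, respectively. These do not depend on $i$, because $u$ is the only terminal in $Z_u$. Let $\psi_i(W)$ be the minimum of $c_{\rm out}$ subject to $(X\cap V)\setminus\{u\}=S_i$. By the definition of $W_i$,
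$$F(S_i+u)=\phi_1(W_i)+\psi_i(W_i).$$
By the first inequality in (2), a minimizer for $\pi_i(W_i)$ remains a minimizer after we intersect it with $X(S_i+u)$. It then meets $N_u$ in exactly $W_i$. Hence
$$F(S_i)+p_i=\phi_0(W_i)+\psi_i(W_i).$$
Subtracting gives $\kappa_i=\phi_1(W_i)-\phi_0(W_i)$. If $\nu_i=\nu_j$, then $W_i=W_j$, and so $\kappa_i=\kappa_j$. ∎

**Proof of Corollary 5.** In at least $q-\nu(u)$ of the $q$ steps, $\nu_i$ does not change. By (a), each such step lowers $p_i$ by at least $\Delta$. By (b), the first value of $p_i$ and all its increases add up to at most $\nu(u)\Delta$. Since $p_i\ge0$, we get $q-\nu(u)\le\nu(u)$. ∎

The next two sections use a consequence of Turán's theorem.

**Selection principle.** Suppose that each of $N$ terminals $u$ has a set $Q_u$ of at most $j$ other terminals. Then at least $N/(2j+1)$ of them form a set $R$ that is disjoint from $\bigcup_{u\in R}Q_u$.

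Indeed, the graph on these $N$ terminals that joins each $u$ to the members of $Q_u$ has average degree at most $2j$. Take $R$ to be a largest independent set.

### A.3 Lower bound for power functions

Let $\sigma(x)=\alpha x^{\alpha-1}$. Then $\sigma$ is decreasing, $x^\alpha=x\sigma(x)/\alpha$, and $\sigma(y)\ge(x/y)\sigma(x)$ for $y\ge x$. The next lemma shows that few terminals can lose much of their marginal value to a few others. Its use resembles arguments for cover-free families [18].

**Lemma A.1.** *In the setting of Theorem 6, let $S\subseteq V$, let $j,r\ge1$ be integers, and suppose that $z=|S|+(j+1)r\le k/2$. Then fewer than $(2j+1)r$ terminals $u\notin S$ satisfy*
$$F_j(u\mid S)<\sigma(z)\Big(1-\frac{\varepsilon z}{\alpha r}\Big).$$

**Proof.** Suppose otherwise, and choose a set $Q_u$ attaining $F_j(u\mid S)$ for each such terminal. The selection principle gives a set $U$ of $r$ of them that is disjoint from $T=S\cup\bigcup_{u\in U}Q_u$. By submodularity,
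$$F(T\cup U)-F(T)\le\sum_{u\in U}F(u\mid S\cup Q_u)<r\sigma(z)-\varepsilon g(z).$$
However, $|T|+r\le z$. The left side is therefore at least $g(|T|+r)-(1+\varepsilon)g(|T|)\ge r\sigma(z)-\varepsilon g(z)$, a contradiction. ∎

**Proof of Theorem 6.** Let the gadget have $m$ edges. Write $B=B(k,\varepsilon)$, $\delta=\sqrt\varepsilon$, and $C=6/\alpha$. Let $K$ be a sufficiently large constant depending on $\alpha$.

*Reducing the parameter range.* Every terminal has an incident edge, because $F(\{u\})>F(\emptyset)$. So $m\ge k/2$, and we may assume $B\ge K^2$. This implies $\delta\le1/K$ and $k\ge K^2$.

If $k\delta<K$, increase $\delta$ to $K/k$. The gadget is still a valid model, and the new value of $B$ is at least $k/K$, while the old value was at most $k$. It therefore suffices to treat the case $K/k\le\delta\le1/K$.

Let $D=\lceil4m/k\rceil$, so that $D+1\le8m/k$. We are done if $D+1>\alpha B/6$, so assume that
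$$D+1\le\alpha B/6\le\alpha/(6\varepsilon).$$

*The chain.* Order the terminals greedily, each time taking one of largest marginal value under $F$. Define
$$x_0=\big\lceil\sqrt{k/\delta}\,\big\rceil,\qquad r_i=\lceil\delta x_i\rceil,\qquad x_{i+1}=x_i+r_i.$$
Let $L$ be the last index with $x_L\le k/40$. Let $S_i$ consist of the first $x_i$ terminals, and write $\sigma_i=\sigma(x_i)$.

Since $x_0\ge1/\delta$, we have $r_i\le2\delta x_i$. Since $\sqrt{k\delta}\ge\ln(1+k\delta)$, we have $x_0\ge B\ge D+1$. Finally, $x_L/x_0\ge\sqrt{k\delta}/160$.

*Bounds at every index.* The marginal value of any $u\notin S_i$ at $S_i$ is at most each of the last $r_i$ greedy gains. Thus
$$F(u\mid S_i)\le\frac{(1+\varepsilon)g(x_i)-g(x_i-r_i)}{r_i}\le\sigma(x_i-r_i)+\frac{\delta\sigma_i}\alpha\le(1+C\delta)\sigma_i.\tag{3}$$
Apply Lemma A.1 with $j=1$ and $r=r_i$, so that $z\le(1+4\delta)x_i$. All but $3r_i$ terminals outside $S_i$ satisfy
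$$F_1(u\mid S_i)\ge(1-4\delta)(1-2\delta/\alpha)\sigma_i\ge(1-C\delta)\sigma_i.\tag{4}$$

*Bounds at checkpoints.* Call index $0$ a checkpoint. After a checkpoint $i$, the next one is the first $i'\le L$ with $\sigma_{i'}\le\sigma_i/24$. The ratio $x_{i'}/x_i$ lies between $24$ and $2\cdot24^{1/(1-\alpha)}$. There are therefore $\Omega(\log(k\delta))$ pairs of consecutive checkpoints.

At each checkpoint $i$, apply Lemma A.1 with $j=D$ and $r=\lceil x_i/(D+1)\rceil$. Then $(D+1)r\le2x_i$ and $z\le3x_i$. All but $4x_i$ terminals outside $S_i$ satisfy
$$F_D(u\mid S_i)\ge\frac{\sigma_i}3\Big(1-\frac{3\varepsilon(D+1)}\alpha\Big)\ge\frac{\sigma_i}6.\tag{5}$$

*Choosing a terminal.* Discard $S_L$ and all exceptions to (4) and (5). This removes at most $x_L+6x_L+5x_L<k/2$ terminals. By Lemma 4, some remaining terminal $u$ has $\nu(u)\le4m/k\le D$.

For this terminal, (3) and (4) give $\theta_i\le2C\delta\sigma_i$. Since $\sigma_{i+1}\ge(1-2\delta)\sigma_i$, they also give $\mu_i-\mu_{i+1}\le3C\delta\sigma_i$. It follows that
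$$\kappa_i-\kappa_{i+1}\le5C\delta\sigma_i\,(\nu_{i+1}-\nu_i).\tag{6}$$
If $\nu_{i+1}=\nu_i$, this is part (a) of Lemma 4. Otherwise it follows from part (b), because $\kappa_i-\kappa_{i+1}=(\mu_i-\mu_{i+1})+(p_{i+1}-p_i)$.

Let $i<i'$ be consecutive checkpoints. Part (c) and (5) give $\kappa_i\ge\sigma_i/6$, whereas $\kappa_{i'}\le\mu_{i'}\le2\sigma_{i'}\le\sigma_i/12$. Summing (6) from $i$ to $i'-1$ yields $\nu_{i'}-\nu_i\ge1/(60C\delta)$. Summing over the checkpoints gives
$$8m/k\ge\nu(u)=\Omega(\delta^{-1}\log(k\delta))=\Omega(B).\qquad∎$$

### A.4 Bounds for regular graphs

We begin with the exact case, which shows the idea. Suppose that a gadget with $m$ edges has $F=\mathbf{cut}_H$, where $H$ is any simple graph. Take a cut containing at least half of the edges of $H$. Starting from $\emptyset$, form a chain by adding the nodes of one side one at a time. For a node $u$ on the other side, we always have $\theta_i\le2$, and $\mu_i$ drops by $2$ whenever a neighbor of $u$ is added. Corollary 5 gives $2m\ge\sum_u\nu(u)\ge|E(H)|/4$.

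Now let $H$ be $d$-regular. Rescale the gadget so that it $\varepsilon$-models $f=\mathbf{cut}_H/d$. Write $e(U,T)$ for the number of edges of $H$ between disjoint sets $U$ and $T$, and $e(U)$ for the number inside $U$. Then
$$0\le F-f\le\varepsilon n/2,\qquad f(u\mid S)=1-\tfrac2d\,e(\{u\},S).$$

**Lemma A.2.** *For any $S\subseteq V$ and $\lambda\in[1/d,1]$, at most $3\varepsilon n/(2\lambda^2)$ terminals $u\notin S$ satisfy $F_1(u\mid S)<f(u\mid S)-6\lambda$.*

**Proof.** Choose a set $Q_u$ attaining $F_1(u\mid S)$ for each such terminal. The selection principle gives a set $R$ containing at least a third of them. Form $U$ by keeping each element of $R$ independently with probability $\lambda$, and let $T=\bigcup_{u\in U}Q_u\setminus S$. Then
$$F(S\cup T\cup U)-F(S\cup T)\le\sum_{u\in U}f(u\mid S)-6\lambda|U|,$$
$$f(S\cup T\cup U)-f(S\cup T)=\sum_{u\in U}f(u\mid S)-\tfrac2d\big(e(U)+e(U,T)\big).$$
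Consequently $6\lambda|U|\le\varepsilon n/2+\frac2d(e(U)+e(U,T))$.

We have $\mathbb E\,e(U)\le\lambda^2d|R|/2$. To bound $e(U,T)$, count pairs $(u,u')\in U^2$ in which $u$ is adjacent to the element of $Q_{u'}$. For each $u'$ there are at most $d$ candidates for $u$, and at most one of them equals $u'$. Thus $\mathbb E\,e(U,T)\le(\lambda+\lambda^2d)|R|\le2\lambda^2d|R|$.

Taking expectations gives $6\lambda^2|R|\le\varepsilon n/2+5\lambda^2|R|$, so $|R|\le\varepsilon n/(2\lambda^2)$. ∎

**Proof of Theorem 7.** Let $L=\lfloor10^{-4}\min\{d,\varepsilon^{-1/2}\}\rfloor$. Every terminal has an incident edge, so $m\ge n/2$ and we may assume $L\ge4$. Set $\lambda=1/(1120L)$, which is at least $1/d$.

*The chain.* Start from $S_0=\emptyset$. We obtain $S_i$ from $S_{i-1}$ in two steps.

First, sample each node outside $S_{i-1}$ independently with probability $1/(40L)$. Call a node *starved at $i$* if it has at least $d/2$ neighbors outside $S_{i-1}$, but fewer than $d/(160L)$ in the sample. By Chebyshev's inequality, a node is starved with probability at most $320L/d\le0.032$. By Markov's inequality, some outcome has at most $3n/(40L)$ sampled nodes and at most $0.1n$ starved nodes. Add this sample to the set.

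Second, while the current set $S$ has a terminal $u\notin S$ with $F(u\mid S)>f(u\mid S)+\lambda$, add $u$. Each addition raises $F(S)-f(S)$ by more than $\lambda$, so there are at most $\varepsilon n/(2\lambda)$ additions. The resulting set $S_i$ satisfies
$$F(u\mid S_i)\le f(u\mid S_i)+\lambda\qquad\text{for all }u\notin S_i.\tag{7}$$

In total, $|S_L|\le3n/40+560\varepsilon L^2n\le0.1n$. At most $0.2n$ nodes have more than $d/2$ neighbors in $S_L$. So at least $0.7n$ nodes lie outside $S_L$ and have at least $d/2$ neighbors outside $S_L$.

*Counting useful indices.* For such a node $u$, call an index $i\ge1$ *useful* if $u$ is not starved at $i$ and $F_1(u\mid S_i)\ge f(u\mid S_i)-6\lambda$. By Lemma A.2, the second condition fails for at most $\frac32\cdot1120^2\varepsilon L^2n<0.02n$ nodes. Every index is therefore useful for at least $n/2$ nodes.

At a useful index, (7) gives $\theta_i\le7\lambda$. If $i<j$ are both useful, then $f(u\mid S_i)-f(u\mid S_j)\ge1/(80L)=14\lambda$, and hence $\mu_i-\mu_j\ge7\lambda$. By Corollary 5, a node with $q_u$ useful indices has $\nu(u)\ge(q_u-1)/2$. Summing over $u$ gives
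$$2m\ge\tfrac12\big(nL/2-n\big)\ge nL/8,$$
which proves the lower bound.

*Upper bound for cliques.* Let $g(x)=x(k-x)$. Its tangent at $\tau$ is the line $g(x)+(x-\tau)^2$. Take the tangents at $\tau_j=j^2\varepsilon k/8$ and at $k-\tau_j$, for integers $0\le j\le2/\sqrt\varepsilon$. If $x\le k/2$ and $\tau_j$ is the largest of these points not exceeding $x$, then
$$(x-\tau_j)^2=(\sqrt x-\sqrt{\tau_j})^2(\sqrt x+\sqrt{\tau_j})^2\le\frac{\varepsilon k}8\cdot4x\le\varepsilon g(x).$$
The case $x\ge k/2$ is symmetric. The lower envelope of these tangents is modeled by $O(\varepsilon^{-1/2})$ CB-gadgets, by Lemma 1 of [1]. For each clique of size $k=d+1$, use either this gadget or the clique itself. ∎

### A.5 Removing auxiliary nodes from undirected gadgets

We use the fractional form of the Lovász–Cherkassky theorem [19, 20]. In an undirected gadget with edge weights $c_e$, there are weights $y_P\ge0$ on paths joining distinct terminals such that the paths through each edge $e$ have total weight at most $c_e$, and
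$$\sum_Py_P=\tfrac12\sum_{u\in V}F(\{u\}).$$
We will show that the endpoints of these paths already form a sparsifier. The rounding step is in the spirit of metric methods for 0-extension [21].

**Proof of Theorem 8.** Let $H_0$ have an edge of weight $y_P$ between the endpoints of each path $P$. The capacity constraints give $\mathbf{cut}_{H_0}\le F$. Since $F(\{u\})\ge\mathbf{cut}_H(\{u\})$, we also have $\sum_Py_P\ge W$.

*A metric in which the paths are nearly shortest.* Let $R\subseteq V$ be uniformly random, and define the pseudometric
$$\rho(w,w')=2\Pr[X(R)\text{ contains exactly one of }w,w'].$$
Distinct terminals are at distance $1$, and $\sum_ec_e\rho(e)=2\,\mathbb EF(R)\le(1+\varepsilon)W$. Write the length of $P$ as $1+\eta_P$, where $\eta_P\ge0$. Let $c'_e$ be the capacity that the paths leave unused on $e$. Then
$$\sum_Py_P\eta_P+\sum_ec'_e\rho(e)\le\varepsilon W.\tag{8}$$

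For a terminal $z$, write $\rho_z(w)=\rho(w,z)$. Distinct terminals satisfy
$$\rho_{z_1}+\rho_{z_2}\ge1,\qquad\rho_{z_1}+\rho_{z_2}+\rho_{z_3}+\rho_{z_4}\ge5/2.\tag{9}$$
The first is the triangle inequality. For the second, if $j$ of the four terminals lie in $R$, then $w$ is separated from at least $\min\{j,4-j\}$ of them. This quantity has mean $5/4$.

View each edge $e$ as a segment of length $\rho(e)$, and extend each $\rho_z$ linearly along it. The extensions are $1$-Lipschitz and still satisfy (9). In particular, at every point at most three terminals have $\rho_z<5/8$.

*Rounding.* Fix $S\subseteq V$. Let $x_z=1$ for $z\in S$, and $x_z=-1$ for the other terminals. Let $\omega(r)$ be $5/2-4r$ truncated to $[0,1]$. Thus $\omega(r)=1$ for $r\le3/8$ and $\omega(r)=0$ for $r\ge5/8$. Define
$$\Lambda=2\sum_{z\in V}x_z\,\omega(\rho_z),$$
and let $\chi$ be $\Lambda$ truncated to $[-1,1]$. Then $\chi(z)=x_z$ at every terminal. Along edges, $\chi$ is piecewise linear and $24$-Lipschitz. Cutting at a uniformly random threshold in $(-1,1)$ gives
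$$F(S)\le\tfrac12\sum_{e=ww'}c_e\,|\chi(w)-\chi(w')|.\tag{10}$$

*Claim.* Along a path of length $1+\eta$ from a terminal $u$ to a terminal $v$, the total variation of $\chi$ is at most $|x_u-x_v|+O(\eta)$.

For $\eta\ge1/100$ this follows from the Lipschitz bound. Otherwise, parameterize the path by length $\tau\in[0,1+\eta]$. The Lipschitz property and (9) give
$$\tau-\eta\le\rho_u\le\tau,\qquad1-\tau\le\rho_v\le1+\eta-\tau,$$
$$\rho_z\ge\tfrac12+|\tau-\tfrac12|-\eta\qquad(z\ne u,v).$$
For $\tau\le3/8$ we have $\rho_u\le3/8$, so $\chi=x_u$ by (9). Similarly, $\chi=x_v$ for $\tau\ge5/8+\eta$. Apart from two intervals of length $\eta$, it remains to consider $3/8+\eta<\tau<5/8$. There both $\rho_u$ and $\rho_v$ lie in $(3/8,5/8)$, so at each point at most one other terminal $z$ contributes to $\Lambda$. By symmetry, assume $x_u=1$.

Suppose that $x_v=1$. Then $\omega(\rho_u)+\omega(\rho_v)=5-4(\rho_u+\rho_v)\ge1-4\eta$. Whenever $|\tau-1/2|\ge2\eta$, we also have $\omega(\rho_z)\le1/2-4\eta$. At these points $\Lambda\ge1$, so $\chi=1$. Thus $\chi$ varies only on intervals of total length $O(\eta)$.

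Suppose instead that $x_v=-1$. Except at finitely many points, the derivatives with respect to $\tau$ satisfy
$$\Lambda'\le-8\rho_u'+8\rho_v'+8\le8(1-\rho_u')+8(1+\rho_v').$$
The right side is nonnegative, and its integral over the whole path is $16\eta$. The total increase of $\chi$ along the path is therefore $O(\eta)$, and its total variation is $2+O(\eta)$. This proves the claim.

Now split each $c_e$ in (10) into its path weights and its unused capacity. Apply the claim to the paths and the Lipschitz bound to the unused capacity. By (8),
$$F(S)\le\mathbf{cut}_{H_0}(S)+O(\varepsilon W).$$

*Sparsity.* Obtain $H'$ from $H_0$ by discarding the paths with $\eta_P\ge1/8$ and merging parallel edges. By (8), the discarded weight is at most $8\varepsilon W$, so $H'$ satisfies the stated cut bounds.

On a remaining path from $u$ to $v$, take an edge $ww'$ containing the point $\tau=1/2$, with $w$ first. Then $\rho_u(w)<5/8$ and $\rho_v(w')<5/8$. Each endpoint is this close to at most three terminals, so one edge arises from at most nine pairs $\{u,v\}$. Hence $H'$ has at most $9m$ edges. ∎

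**Proof of Theorem 9.** For the upper bound, use either $H$ itself or the sparsifier of [6]. For the lower bound, we combine Theorem 8 with a standard discrepancy argument. Since $m\ge n/2$, we may assume that $\varepsilon$ is below a small constant.

Give the edges of $H$ weight $1/d$, rescale the gadget accordingly, and take $H'$ from Theorem 8. All cuts of $H$ and $H'$ agree to within $O(\varepsilon n)$. Let $A$ be the weighted adjacency matrix of $H'$ minus that of $H$. In any graph, the weight between disjoint sets $U$ and $T$ is $\frac12(\mathbf{cut}(U)+\mathbf{cut}(T)-\mathbf{cut}(U\cup T))$. Therefore
$$\Big|\sum_{u\in U,\,v\in T}A_{uv}\Big|=O(\varepsilon n)\qquad\text{for all disjoint }U,T.\tag{11}$$

Averaging over all cuts shows that the weighted degrees of $H'$ sum to at least $0.9n$. Each is at most $2$, so at least $n/4$ nodes have weighted degree at least $1/2$. Let $D=144m/n$. At most $n/8$ nodes have more than $D$ neighbors in $H'$. Hence at least $n/8$ nodes have weighted degree at least $1/2$ and at most $D$ neighbors.

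If $D>d/4$, we are done. Otherwise, for each of these nodes $u$, the entries $A_{uv}$ over its neighbors $v$ in $H'$ sum to at least $1/2-D/d\ge1/4$. In a uniformly random partition $(U,T)$ of $V$, each such entry has $u\in U$ and $v\in T$ with probability $1/4$. By the Cauchy–Schwarz inequality, some partition therefore satisfies
$$\sum_{u\in U}\Big(\sum_{v\in T}A_{uv}^2\Big)^{1/2}\ge\frac n{128\sqrt D}.$$

Khintchine's inequality states that $\mathbb E|\sum_va_v\xi_v|\ge\|a\|_2/\sqrt2$ for independent uniform signs $\xi_v$. Apply it to choose signs on $T$, and then choose the best sign for each $u\in U$. This gives
$$\sum_{u\in U,\,v\in T}\xi_u\xi_vA_{uv}=\Omega(n/\sqrt D).$$
Splitting $U$ and $T$ by sign and applying (11) to the four blocks bounds the same sum by $O(\varepsilon n)$. Hence $D=\Omega(\varepsilon^{-2})$, and so $m=\Omega(n/\varepsilon^2)$. ∎
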